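\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\ee}{\mathrm e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Input-to-State Stability in Distributed Identification of Bounded Quasianalytic Sources without Excitation or Input Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of sensing nodes must reconstruct the state of a nonlinear source with unknown matrices and an unknown input. Wafi recently proved nominal convergence on bidirected networks under a matrix inequality and a small-gain condition. His input-to-state stability (ISS) result further assumes that an internal signal, the predictor mismatch, stays bounded. We show that this assumption can fail, and we give two new identifiers. Both work on every fixed directed network rooted at the source, and each node receives only one weighted average of neighboring states. The first needs a Lipschitz nonlinearity and a bounded source trajectory, but no knowledge of the graph or of any bound. For constant parameters, noiseless links and square-integrable disturbances, its signals are bounded and its tracking errors vanish. The second needs a quasianalytic (for example, analytic) nonlinearity, known compact sets containing the state and the parameters, and a bound on one network constant. Its dynamics are finite-dimensional and globally Lipschitz. Without any excitation, its tracking and prediction errors are exponentially ISS, at any prescribed rate, with respect to disturbances, link noise, and variation of the input and parameters. The regularity condition is sharp: such identifiers exist for all nonlinearities in a Denjoy--Carleman class if and only if the class is quasianalytic.
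\end{abstract}

\section{Introduction}\label{sec:intro}

In many sensing networks only a few nodes observe the monitored process, and none knows its model. Each node must then learn the model from its neighbors' estimates, whose errors depend in turn on what those neighbors have learned. On a directed graph with cycles, these errors return to the node that produced them.

Adaptive distributed observers for an uncertain linear leader were developed for undirected networks in \cite{WH}. Wang, Zhang and Chen \cite{WZC} treated general directed graphs for a harmonic leader with all modes excited, using gains computed from the Laplacian. Wang, Meng, Zhang and Lewis \cite{WMZL} obtained asymptotic convergence with self-tuned gains for nonlinear leaders, not necessarily globally Lipschitz, on undirected networks. Distributed sliding-mode differentiators \cite{AGUH,DFD} need no model, but they rely on non-Lipschitz correction terms.

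The closest work is that of Wafi \cite{Wafi}, which follows the discrete-time design in \cite{WS}. Its source has an unknown Hurwitz matrix, an unknown coefficient matrix multiplying a smooth Lipschitz nonlinearity, and an unknown input. The sensing subgraph is bidirected, and nodes exchange states and errors. Under a structured Lyapunov inequality and a small-gain condition, \cite[Theorem~1]{Wafi} gives boundedness and asymptotic convergence for a constant input and zero disturbance. The ISS estimate \cite[Corollary~2]{Wafi} treats the predictor mismatch as a bounded input. Since the adaptive laws themselves generate this signal, robustness to external perturbations alone is left open.

The obstacle is lack of excitation, which allows parameter drift and bursting \cite{Anderson,SLJB}. For a single observer with a measured regressor, Tomei and Marino \cite{TM} recover exponential convergence of the state error by a feedback that depends on the kernel of a Gramian. We seek a Lipschitz design with an estimate that is uniform over source trajectories, however weakly they are excited.

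The contributions are the following. All positive results concern fixed directed networks in which every node is reachable from the source.
\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{thm:adaptive} gives new adaptive laws with the boundedness and convergence properties of \cite[Theorem~1]{Wafi}, for a Lipschitz nonlinearity and a bounded source. Bidirected links, error exchange, the Hurwitz assumption, the Lyapunov inequality and the small-gain condition are all removed. Square-integrable disturbances are allowed.
\item Theorem~\ref{thm:ISS}, the main result, proves exponential ISS with respect to external signals only, at any prescribed rate and without excitation. It assumes a quasianalytic nonlinearity, known compact bounds on the source, and a bound on one network constant. Corollary~\ref{cor:ident} adds exponential identification of everything that an unperturbed trajectory determines.
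\item Theorem~\ref{thm:sharp} shows that in each non-quasianalytic Denjoy--Carleman class there is a source for which no finite-gain estimator converges uniformly.
\item Proposition~\ref{prop:drift} shows that the laws of \cite{Wafi} can have unbounded error under arbitrarily small disturbances, so a change of laws is necessary.
\end{enumerate}

Several tools are borrowed. The first design uses a filtered transformation \cite{MT,Zhang} and a self-tuned gain as in \cite{WMZL}. The second uses a high-gain observer \cite{GHO}. Replacing adaptation by immersion in a parameter-free model appears in output regulation \cite{IMP}, and observers for analytic systems with finite singularities appear in \cite{JG}. Noetherian arguments are classical for differences of Lie derivatives \cite{Inouye} and for bounding Taylor coefficients by earlier ones \cite{FY}. Their quasianalytic substitute is resolution of singularities \cite{BM,BMV}. What we add is a passivity inequality that tolerates directed coupling, and a Lipschitz realization that needs no identifiability or rank condition.

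Sections~\ref{sec:network} and~\ref{sec:problem} describe the network and the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:example} compares the designs on an example, and Section~\ref{sec:conclusion} lists open questions. Proofs are in the appendix.

\textbf{Notation.}
The Euclidean and induced norms are $\|\cdot\|$. For node signals $a_i$, put $\bar a=\col(a_1,\dots,a_m)$ and $|\bar a|_\infty=\max_i\|a_i\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Given a rate $\lambda>0$, define
\[
[a]_t\coloneqq\sup_{0\le s\le t}\ee^{-\lambda(t-s)}\|a(s)\|,
\qquad [\bar a]_t\coloneqq\max_i\,[a_i]_t .
\]

\section{Communication Network}\label{sec:network}

Node $0$ is the source and nodes $1,\dots,m$ are the sensing nodes. Node $i\ge1$ gives weight $w_{ij}\ge0$ to node $j$, and there is an edge from $j$ to $i$ when $w_{ij}>0$. As in \cite{Wafi}, the weights are normalized so that $\sum_{j=0}^m w_{ij}=1$. Put $\mathbb A_m=[w_{ij}]_{i,j=1}^m$ and $\LL=I_m-\mathbb A_m$.

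\begin{assumption}\label{as:graph}
Every sensing node is reachable from node $0$ by a directed path.
\end{assumption}

Under this assumption $\LL$ is a nonsingular $M$-matrix. Hence $\LL^{-1}=\sum_{k\ge0}\mathbb A_m^k$ is nonnegative, and there is $P=\diag\{\pi_1,\dots,\pi_m\}\succ0$ with
\begin{equation}\label{eq:P}
P\LL+\LL^\top P\succeq2I_m ;
\end{equation}
see \cite[Chapter~6]{BP}. The matrix $P$ is used only in the analysis. The ISS design depends on the graph only through an upper bound on
\[
\tau\coloneqq\|\LL^{-1}\|_\infty\ge1 .
\]
For the star, cyclic and path networks of \cite{Wafi}, $\tau$ equals $1$, $2.5$ and $4$.

\section{Problem Formulation}\label{sec:problem}

The source state $x_0\in\R^n$ obeys
\begin{equation}\label{eq:source}
\dot x_0=A_0x_0+C_0g(x_0)+B_0u_0+\delta_0=Y(x_0)\theta+\delta_0,
\end{equation}
where $g$ and $B_0$ are known and
\[
\theta=\col(\operatorname{vec}A_0,\operatorname{vec}C_0,u_0)\in\R^q,\qquad
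Y(x)=[\,x^\top\otimes I_n,\ g(x)^\top\otimes I_n,\ B_0\,].
\]
The unknown vector $\theta$ includes the input and may be any locally Lipschitz function of time. The matrix $A_0$ need not be Hurwitz. We collect the source perturbations in $d\coloneqq\col(\delta_0,\dot\theta)$.

Node $i$ transmits its estimate $x_i\in\R^n$ and receives only
\[
z_i=\sum_{j=0}^m w_{ij}x_j+\nu_i ,
\]
where $\nu_i$ is link noise. The signals $d$ and $\nu_i$ are measurable and locally bounded. The node also holds an estimate $\hat\theta_i$ of $\theta$. The local error, tracking error, parameter error and predictor mismatch are
\[
e_i=x_i-z_i,\qquad \epsilon_i=x_i-x_0,\qquad
\tilde\theta_i=\hat\theta_i-\theta,\qquad \eta_i=Y(z_i)\tilde\theta_i .
\]
The first design uses Assumption~\ref{as:lip}, and the second uses Assumption~\ref{as:compact}.

\begin{assumption}\label{as:lip}
The map $g$ is globally Lipschitz with constant $L_g$, and $x_0$ is bounded. Neither constant need be known.
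\end{assumption}

\begin{assumption}\label{as:compact}
There are known compact sets $X$ and $\Theta$ with $x_0(t)\in X$ and $\theta(t)\in\Theta$ for all $t\ge0$.
\end{assumption}

We measure the regularity of $g$ by Denjoy--Carleman classes. Throughout, $M=(M_k)_{k\ge0}$ is nondecreasing and logarithmically convex, with $M_0=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth map $\psi$ is of class $C^M$ if on each compact set there is $C$ with $\|\partial^\alpha\psi\|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ for all $\alpha$. The class contains the analytic functions and is closed under sums, products, composition and differentiation \cite{BM}.

The class is \emph{quasianalytic} if each of its functions on a connected open set is determined by its Taylor series at one point. By the Denjoy--Carleman theorem, this holds exactly when
\[
\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty .
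\]
Otherwise the class contains a nonzero compactly supported function on $\R$ \cite[Theorems~19.10 and~19.11]{Rudin}. The analytic class $M_k=1$ and the class $M_k=\log^k(k+\ee)$ are quasianalytic. The Gevrey classes $M_k=(k!)^s$, $s>0$, are not.

\textbf{Main objective}: Given $\lambda>0$, find for each node a finite-dimensional, globally Lipschitz system, with input $z_i$ and with $x_i$ among its states, such that
\begin{equation}\label{eq:objective}
|\bar\epsilon(t)|_\infty\le\vartheta_0\ee^{-\lambda t}+\vartheta_d[d]_t+\vartheta_\nu[\bar\nu]_t
\end{equation}
for every source satisfying Assumption~\ref{as:compact}. The constants must not depend on the source trajectory or the noise, and only $\vartheta_0$ may depend on the initial states of the nodes. In particular, a moving source must be tracked with vanishing error when $d=0$ and $\bar\nu=0$.

\section{Distributed Adaptive Identification}\label{sec:main}

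\subsection{Error Dynamics and the Coupling Operator}

The normalization of the weights gives
\begin{equation}\label{eq:errors}
\bar e=(\LL\otimes I_n)\bar\epsilon-\bar\nu,\qquad
\|z_i-x_0\|\le|\bar\epsilon|_\infty+\|\nu_i\| .
\end{equation}
The following standard positivity estimate controls the coupling.

\begin{lemma}\label{lem:network}
Under Assumption~\ref{as:graph}, $\|\ee^{-\LL t}\|_\infty\le2\ee^{-t/(2\tau)}$ for all $t\ge0$.
\end{lemma}

\subsection{Closed-Loop Stability Under Filtered Adaptive Laws}

In the first design, node $i$ chooses any $\gamma_i>0$ and $k_i(0)>0$ and runs
\begin{equation}\label{eq:lawI}
\begin{aligned}
\dot x_i&=-\bigl[(1+k_i)I_n+\gamma_iR_iR_i^\top\bigr]e_i+Y(z_i)\hat\theta_i,
&\dot{\hat\theta}_i&=-\gamma_iR_i^\top e_i,\\
\dot R_i&=-R_i+Y(z_i),
&\dot k_i&=\|e_i\|^2,
\end{aligned}
\end{equation}
with $R_i\in\R^{n\times q}$. The first equation is the observer of \cite{Wafi} with a time-varying gain matrix. The filter pole stays fixed while $k_i$ grows. As a result, the map from $-e_i$ to $\epsilon_i$ is passive up to a term of order $1/k_i$, and \eqref{eq:P} closes the loop. The storage function of node $i$ is
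\[
V_i=\frac{\|\xi_i\|^2}{2k_i}+\frac{\|\tilde\theta_i\|^2}{2\gamma_i},
\qquad \xi_i\coloneqq\epsilon_i-R_i\tilde\theta_i .
\]

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:graph} and~\ref{as:lip} hold, let $\theta$ be constant, and let $\bar\nu=0$. Put $c_*=2(1+\|A_0\|+L_g\|C_0\|)^2\sum_i\pi_i$. Every solution of \eqref{eq:lawI} has the following properties.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item On its interval of existence, $V=\sum_i\pi_iV_i$ satisfies
\[
\dot V\le-\|\bar\epsilon\|^2+\frac{c_*}{4\min_ik_i}\bigl(\|\bar\epsilon\|^2+\|\delta_0\|^2\bigr).
\]
\item If $\delta_0\in L_2$, the solution exists for all $t\ge0$ and $x_i,\hat\theta_i,R_i,k_i$ are bounded. The signals $\epsilon_i$, $e_i$, $\eta_i$ and $\dot{\hat\theta}_i$ tend to zero.
\item If, in addition, there are $T,\alpha>0$ such that
\begin{equation}\label{eq:PE}
\int_{t-T}^tY(x_0(s))^\top Y(x_0(s))\,ds\succeq\alpha I_q
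\end{equation}
for all large $t$, then $\hat\theta_i\to\theta$.
\end{enumerate}
\end{theorem}

An input that differs from a constant by an $L_2$ signal is covered, because the difference can be moved into $\delta_0$. Under persistent disturbances, however, we claim no bound on $k_i$. These require the second design.

\subsection{A Lipschitz Realization of the Source}

For smooth $g$, define
\[
J_0(x,\theta)=x,\qquad J_{k+1}(x,\theta)=\partial_xJ_k(x,\theta)\,Y(x)\theta .
\]
Thus $J_k$ is the $k$th time derivative of the unperturbed trajectory through $x$. Let $X^+=\{x:\dist(x,X)\le1\}$ and $K=X^+\times\Theta$.

\begin{lemma}[Lipschitz realization]\label{lem:real}
Let $g$ belong to a quasianalytic class $C^M$, and let $X$ and $\Theta$ be compact. There are $N\ge2$ and $\Lambda_0\ge0$ such that $J\coloneqq\col(J_0,\dots,J_{N-1})$ satisfies
\begin{equation}\label{eq:closure}
\|J_N(p)-J_N(p')\|\le\Lambda_0\|J(p)-J(p')\|\qquad\text{for all }p,p'\in K .
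\end{equation}
Consequently, $J_N=F\circ J$ on $K$ for a globally Lipschitz map $F:\R^{nN}\to\R^n$.
\end{lemma}

The map $J$ need not be injective or have constant rank. For $v=\col(v^0,\dots,v^{N-1})$, put
\[
\mathcal F(v)=\col(v^1,\dots,v^{N-1},F(v)).
\]
If $\Lambda$ is a Lipschitz constant of $F$, then $\rho\coloneqq1+\Lambda$ is one of $\mathcal F$. By the chain rule, $v_0(t)\coloneqq J(x_0(t),\theta(t))$ satisfies
\begin{equation}\label{eq:jet}
\dot v_0=\mathcal F(v_0)+DJ(x_0,\theta)\,d,\qquad v_0^0=x_0,\qquad v_0^1=Y(x_0)\theta .
\end{equation}
The unknown parameters now appear only in a bounded coefficient of $d$. No derivative of $d$ is involved.

\begin{remark}[Computing $N$]
Suppose the components of $g$ belong to a finite list of functions whose partial derivatives are polynomials in $x$ and in the members of the list. This covers polynomials and the map $g=\col(\sin x^{(1)},\tanh x^{(2)})$ of \cite{Wafi}. The components of all differences $J_k(p)-J_k(p')$ are then polynomials in finitely many continuous functions. By Hilbert's basis theorem, for large $N$ those with $k=N$ lie in the ideal generated by those with $k<N$. Ideal membership tests find such an $N$, and bounding the cofactors on $K\times K$ gives $\Lambda_0$.
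\end{remark}

\subsection{Input-to-State Stability without Excitation}

In the second design, node $i$ runs
\begin{equation}\label{eq:lawII}
\dot x_i=-he_i+v_i^1,\qquad
\dot v_i=\mathcal F(v_i)+G(z_i-v_i^0),
\end{equation}
where $h,\kappa>0$ are constants and $G=\col\bigl(\binom N1\kappa,\binom N2\kappa^2,\dots,\binom NN\kappa^N\bigr)\otimes I_n$. Its model estimate is any minimizer
\begin{equation}\label{eq:readout}
(\hat x_i(t),\hat\theta_i(t))\in\operatorname*{arg\,min}_{p\in X\times\Theta}\|v_i(t)-J(p)\| .
\end{equation}
This estimate is bounded by construction. It may be discontinuous in time, but it is not fed back into \eqref{eq:lawII}.

\begin{theorem}\label{thm:ISS}
Let Assumptions~\ref{as:graph} and~\ref{as:compact} hold, and let $g$ belong to a quasianalytic class $C^M$. For every $\lambda>0$ there are $\kappa,h_0,c>0$, depending only on $g,B_0,X,\Theta,\lambda$, such that the following holds for every $h\ge\tau h_0$, all initial states, and all $d$ and $\bar\nu$. The solution of \eqref{eq:lawII} exists for all $t\ge0$. With
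\[
E_0=4|\bar\epsilon(0)|_\infty+\max_i\|v_i(0)-v_0(0)\|,\qquad
\mathcal B(t)=E_0\ee^{-\lambda t}+[d]_t+\tau[\bar\nu]_t,
\]
it satisfies these estimates.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item The tracking error obeys
\begin{equation}\label{eq:ISS}
|\bar\epsilon(t)|_\infty\le E_0\ee^{-\lambda t}+\frac{\tau h_0}{h}\,[d]_t+17\tau\,[\bar\nu]_t ,
\end{equation}
and $\|e_i(t)\|+\|v_i(t)-v_0(t)\|\le c\,\mathcal B(t)$.
\item For $0\le s\le t$, the model estimate obeys
\begin{equation}\label{eq:model}
\|Y(x_0(s))\,\tilde\theta_i(t)\|\le c\,\ee^{\rho(t-s)}\Bigl(\mathcal B(t)+\int_s^t\|d(r)\|\,dr\Bigr).
\end{equation}
\item If $g$ is also globally Lipschitz, then $\|\eta_i(t)\|\le c\,\mathcal B(t)$.
\end{enumerate}
\end{theorem}

Item~(iii) proves an ISS bound for the signal that \cite[Corollary~2]{Wafi} assumes to be bounded. In the setting of that paper, $A_0$ and $C_0$ are constant, $\bar\nu=0$, $\|\delta_0\|\le\delta^*$ and $\|\dot u_0\|\le\dot u^*$. Then \eqref{eq:ISS} gives
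\[
\limsup_{t\to\infty}\|\epsilon_i(t)\|\le\frac{\tau h_0}{h}\,(\delta^*+\dot u^*).
\]
The number of nodes enters only through $\tau$.

\begin{corollary}[Identification]\label{cor:ident}
Assume the conditions of Theorem~\ref{thm:ISS}.
\begin{enumerate}[label=\roman*.,leftmargin=*]
\item At every time $t\ge T$ at which \eqref{eq:PE} holds,
\[
\|\tilde\theta_i(t)\|\le c\,\ee^{\rho T}(1+T\ee^{\lambda T})\sqrt{T/\alpha}\;\mathcal B(t).
\]
\item Let $d=0$, $\bar\nu=0$ and $\lambda>\rho$. Put $\mathcal N=\bigcap_{s\ge0}\ker Y(x_0(s))$. Then
\[
\dist(\hat\theta_i(t),\theta+\mathcal N)\le C\ee^{-(\lambda-\rho)t},
\]
where $C$ depends on the source trajectory and the initial states.
\end{enumerate}
\end{corollary}

The constant $\rho$ does not depend on $\lambda$, so $\lambda>\rho$ can always be chosen. All parameters in $\theta+\mathcal N$ generate the same trajectory, and no estimator can distinguish them. If $\mathcal N=\{0\}$, item~(ii) gives exponential parameter convergence even when the excitation dies out.

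\subsection{Necessity of Quasianalyticity}

A \emph{finite-gain estimator} is a finite-dimensional system
\[
\dot\chi=\Phi(t,\chi,x_0),\qquad y=\Psi(t,\chi),
\]
with a fixed initial state, where $\Phi$ and $\Psi$ are Lipschitz in $(\chi,x_0)$, uniformly in $t$. It measures $x_0$ exactly. A noiseless network of globally Lipschitz nodes, with output $y=x_i$, is such a system.

\begin{theorem}\label{thm:sharp}
The main objective can be met for all $g$ of class $C^M$, all $B_0$, $X$, $\Theta$ and $\lambda$, and all networks satisfying Assumption~\ref{as:graph}, if and only if $C^M$ is quasianalytic.

If $C^M$ is not quasianalytic, there is a scalar source with $A_0=-1$, no input, a globally Lipschitz $g$ of class $C^M$, $X=[0,2]$ and a two-point set $\Theta$, for which every finite-gain estimator satisfies
\[
\limsup_{t\to\infty}\ \sup_{x_0(\cdot)}|y(t)-x_0(t)|>0 .
\]
The supremum is over trajectories with $d=0$ that satisfy Assumption~\ref{as:compact}.
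\end{theorem}

Smoothness and Lipschitz continuity of $g$ therefore suffice for convergence along each trajectory (Theorem~\ref{thm:adaptive}), but not for the uniform estimate \eqref{eq:objective}.

\section{An Analytical Example}\label{sec:example}

Take $m=n=1$, $g=0$, $B_0=0$, $\nu_1=0$ and the source $\dot x_0=-x_0+\delta_0$ with $x_0(0)=0$. For $h,\gamma>0$, the laws of \cite{Wafi} reduce to
\begin{equation}\label{eq:old}
\dot x_1=-hx_1+(\hat A+h)x_0,\qquad \dot{\hat A}=-\gamma(x_1-x_0)x_0 .
\end{equation}
Since $\mathbb A_m=0$, the Lyapunov inequality and the small-gain condition of \cite[Theorem~1]{Wafi} hold. The next result is an explicit instance of drift and bursting \cite{Anderson,SLJB}.

\begin{proposition}\label{prop:drift}
For all $h,\gamma,\delta^*>0$ and every initial state of \eqref{eq:old}, there is a piecewise continuous disturbance with $|\delta_0|\le\delta^*$ for which $|x_0|\le\delta^*$ and $\limsup_{t\to\infty}|x_1(t)-x_0(t)|=\infty$.
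\end{proposition}

Since $\dot\epsilon_1=-h\epsilon_1+\eta_1-\delta_0$, the predictor mismatch is unbounded as well.

For the same family of sources with the prior bound $|A_0|\le1$, we have $J_k=A_0^kx$. One may take $N=2$ and
\[
F(v)=\operatorname{sgn}(v^0)\min\bigl\{|v^0|,\ (v^1)^2/|v^0|\bigr\},\qquad F(0,v^1)=0 .
\]
This function is continuous and piecewise smooth, with gradient of norm at most $\sqrt5$. The identifier \eqref{eq:lawII} becomes
\[
\dot x_i=-he_i+v_i^1,\qquad
\dot v_i^0=v_i^1+2\kappa(z_i-v_i^0),\qquad
\dot v_i^1=F(v_i)+\kappa^2(z_i-v_i^0).
\]
With the gains of Theorem~\ref{thm:ISS}, it satisfies \eqref{eq:ISS} on every network obeying Assumption~\ref{as:graph}.

\section{Conclusion and Future Work}\label{sec:conclusion}

For Lipschitz nonlinearities and bounded sources, reachability from the source is enough for nominal convergence. With known compact bounds and a quasianalytic nonlinearity, exponential ISS holds without excitation. No non-quasianalytic Denjoy--Carleman class has this property.

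The ISS design has practical costs. We give no general bound on $N$, the gains may be large, and both $F$ and the model estimate are defined by possibly nonconvex minimizations. Bounding $N$ for structured models and removing the prior knowledge of $X$, $\Theta$ and $\tau$ remain open.

\appendix
\section{Proofs}

\paragraph*{Proof of Lemma~\ref{lem:network}:}
Vector inequalities are componentwise. Let $y=\mathbf 1+\tau^{-1}\LL^{-1}\mathbf 1$. Then $\mathbf 1\le y\le2\cdot\mathbf 1$. Since $\LL\mathbf 1\ge0$, we have $\LL y\ge\mathbf 1/\tau\ge y/(2\tau)$. The matrix $\ee^{-\LL t}=\ee^{-t}\ee^{\mathbb A_mt}$ is nonnegative, so
\[
\frac{d}{dt}\,\ee^{-\LL t}y=-\ee^{-\LL t}\LL y\le-\frac1{2\tau}\,\ee^{-\LL t}y .
\]
Hence $\ee^{-\LL t}\mathbf 1\le\ee^{-\LL t}y\le2\ee^{-t/(2\tau)}\mathbf 1$.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:adaptive}:}
Put $\Delta_i=(Y(z_i)-Y(x_0))\theta$. Equations \eqref{eq:source} and \eqref{eq:lawI} give
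\begin{equation}\label{eq:epsdot}
\dot\epsilon_i=-(1+k_i)e_i+R_i\dot{\hat\theta}_i+\eta_i+\Delta_i-\delta_0 .
\end{equation}
Also, $\frac{d}{dt}(R_i\tilde\theta_i)=-R_i\tilde\theta_i+\eta_i+R_i\dot{\hat\theta}_i$. Subtracting, and using $R_i\tilde\theta_i=\epsilon_i-\xi_i$ and $\epsilon_i-e_i=z_i-x_0$, we obtain
\[
\dot\xi_i=-\xi_i-k_ie_i+b_i,\qquad b_i\coloneqq z_i-x_0+\Delta_i-\delta_0 .
\]
Since $\dot k_i\ge0$,
\begin{equation}\label{eq:passive}
\dot V_i\le-e_i^\top(\xi_i+R_i\tilde\theta_i)+\frac{\xi_i^\top b_i-\|\xi_i\|^2}{k_i}
\le-e_i^\top\epsilon_i+\frac{\|b_i\|^2}{4k_i}.
\end{equation}
By \eqref{eq:P} and \eqref{eq:errors},
\begin{equation}\label{eq:sums}
\sum_i\pi_ie_i^\top\epsilon_i\ge\|\bar\epsilon\|^2,\qquad
\sum_i\pi_i\|b_i\|^2\le c_*\bigl(\|\bar\epsilon\|^2+\|\delta_0\|^2\bigr).
\end{equation}
This proves item~(i).

For item~(ii), let $[0,t_f)$ be the maximal interval of existence. Let $U$ be the set of nodes whose gain $k_i$ is unbounded on it. For $i\notin U$, the gain law gives $e_i\in L_2[0,t_f)$. Suppose that $U$ is nonempty. From some time on, $k_i\ge c_*$ for all $i\in U$. Then \eqref{eq:passive} and \eqref{eq:sums} give
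\begin{align*}
\sum_{i\in U}\pi_i\dot V_i
&\le-\|\bar\epsilon\|^2+\sum_{i\notin U}\pi_ie_i^\top\epsilon_i+\tfrac14\bigl(\|\bar\epsilon\|^2+\|\delta_0\|^2\bigr)\\
&\le-\tfrac12\|\bar\epsilon\|^2+\sum_{i\notin U}\pi_i^2\|e_i\|^2+\tfrac14\|\delta_0\|^2 .
\end{align*}
Integration shows that $\bar\epsilon$, and hence $\bar e$, lies in $L_2[0,t_f)$. All gains are then bounded, a contradiction. Thus $U$ is empty, and both $\bar e$ and $\bar\epsilon=(\LL^{-1}\otimes I_n)\bar e$ lie in $L_2[0,t_f)$.

The right side of \eqref{eq:passive} is now integrable. So $V_i$ is bounded, and so are $\xi_i$ and $\tilde\theta_i$. The stable filter for $R_i$ is driven by the bounded signal $Y(x_0)$ plus the $L_2$ signal $Y(z_i)-Y(x_0)$, so $R_i$ is bounded. Hence $x_i=x_0+\xi_i+R_i\tilde\theta_i$ is bounded, and $t_f=\infty$.

The derivatives of $x_0$ and $\epsilon_i$ are sums of a bounded signal and an $L_2$ signal, so both functions are uniformly continuous. Barbalat's lemma gives $\bar\epsilon\to0$. It follows that $e_i$, $\dot{\hat\theta}_i$ and $\Delta_i$ tend to zero. Integrating \eqref{eq:epsdot} now gives $\int_t^{t+s}\eta_i\to0$ for every fixed $s>0$. Since $\eta_i=Y(z_i)\tilde\theta_i$ is uniformly continuous, $\eta_i\to0$.

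For item~(iii), the limits $\eta_i\to0$, $z_i-x_0\to0$ and $\dot{\hat\theta}_i\to0$ imply
\[
\sup_{t-T\le s\le t}\|Y(x_0(s))\tilde\theta_i(t)\|\to0 .
\]
Together with \eqref{eq:PE}, this gives $\tilde\theta_i\to0$.
\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:real}:}
We use resolution of singularities in the following form (\cite{BM}; see also \cite[Theorem~3.1]{BMV}). Let $\varphi$ belong to a quasianalytic class $C^M$ near a point $a$, and suppose that it vanishes on no open set. Then there are a neighborhood $W$ of $a$, a $C^M$ manifold $W'$ and a proper surjective $C^M$ map $\sigma:W'\to W$ with this property: each point of $W'$ is the center of $C^M$ coordinates $u$ in which $\varphi\circ\sigma$ is a monomial $u^\beta$ times a nowhere vanishing smooth function.

The maps $D_k(p,p')=J_k(p)-J_k(p')$ are of class $C^M$ on $\R^{2(n+q)}$. Fix $a\in K\times K$. The ring of formal power series at $a$ is Noetherian. Hence there is $N_a$ such that the Taylor series of all components of all $D_k$ lie in the ideal generated by those of $D_0,\dots,D_{N_a}$. Put
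\[
\varphi=\sum_{j\le N_a}\|D_j\|^2 .
\]
Since $\varphi\ge\|x-x'\|^2$, it vanishes on no open set, and we obtain a map $\sigma$ as above.

Take a point of $\sigma^{-1}(a)$, its coordinates $u$, and a closed cube $\mathcal C$ centered at $u=0$ inside the chart. Since $\varphi\ge0$, the exponent is even, say $\beta=2\alpha$. On $\mathcal C$, the function $\sqrt{\varphi\circ\sigma}$ lies between two positive multiples of $|u^\alpha|$. Every component $\psi$ of $D_j\circ\sigma$ with $j\le N_a$ is therefore $O(|u^\alpha|)$, which forces
\begin{equation}\label{eq:vanish}
\partial_{u_l}^{\,r}\psi=0\quad\text{on }\mathcal C\cap\{u_l=0\},\qquad\text{for all $l$ and }0\le r<\alpha_l .
\end{equation}
In particular, the Taylor series of $\psi$ at $0$ is divisible by $u^\alpha$.

Now let $\psi$ be a component of $D_k\circ\sigma$ for an arbitrary $k$. Substituting the Taylor series of $\sigma$ into the ideal relations shows that the Taylor series of $\psi$ is also divisible by $u^\alpha$. Each restriction in \eqref{eq:vanish} is thus a $C^M$ function with zero Taylor series at $0$. By quasianalyticity, \eqref{eq:vanish} holds for this $\psi$ too. Taylor's formula, applied in one variable after another, gives $|\psi(u)|\le|u^\alpha|\max_{\mathcal C}|\partial^\alpha\psi|$. Therefore
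\[
\|D_k\circ\sigma\|\le C_k\sqrt{\varphi\circ\sigma}\quad\text{on }\mathcal C,
\]
and the cube does not depend on $k$.

The interiors of finitely many such cubes cover the compact set $\sigma^{-1}(a)$. Since $\sigma$ is closed and surjective, the union of their images contains a neighborhood $W_a$ of $a$. On $W_a$, every $\|D_k\|$ is bounded by a constant multiple of $\sqrt\varphi$. Cover $K\times K$ by finitely many sets $W_a$, and choose $N\ge2$ larger than all the corresponding $N_a$. This gives \eqref{eq:closure}.

Finally, define the components of $F$ by McShane's formula \cite{McShane},
\[
F_l(v)=\min_{p\in K}\bigl\{(J_N(p))_l+\Lambda_0\|v-J(p)\|\bigr\},\qquad l=1,\dots,n .
\]
Each is $\Lambda_0$-Lipschitz, and \eqref{eq:closure} gives $F\circ J=J_N$ on $K$.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:ISS}:}
The closed loop is globally Lipschitz with locally bounded inputs, so its solutions are global. Let $c_J$ bound $\|DJ\|$ on the convex hull of $K$. Put $\tilde v_i=v_i-v_0$, and let $\tilde v$ be the stacked vector. We use the following elementary fact. If $\mu>\lambda$ and
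\[
\|a(r)\|\le a_0\ee^{-\mu r}+\int_0^r\ee^{-\mu(r-s)}\|b(s)\|\,ds\qquad\text{for all }r\ge0,
\]
then
\begin{equation}\label{eq:conv}
[a]_t\le a_0\ee^{-\lambda t}+\frac{[b]_t}{\mu-\lambda}.
\end{equation}
To see this, insert $\|b(s)\|\le\ee^{\lambda(t-s)}[b]_t$ and multiply by $\ee^{-\lambda(t-r)}$.

\emph{Step 1: the local observers.}
Define the matrix $Q$ by $(Q\zeta)^k=\zeta^{k+1}-\binom N{k+1}\zeta^0$ for $0\le k<N$, with $\zeta^N\coloneqq0$. All its eigenvalues equal $-1$. Let $S\succ0$ solve $Q^\top S+SQ=-I$, and set
\[
\kappa=\max\{1,\ (2\Lambda+4\lambda)\|S\|\}.
\]
Fix $i$ and put $\zeta^k=\kappa^{-k}\tilde v_i^k$. By \eqref{eq:jet} and \eqref{eq:lawII},
\[
\dot\zeta=\kappa Q\zeta+\col\bigl(0,\dots,0,\kappa^{1-N}(F(v_i)-F(v_0))\bigr)+b,
\qquad \|b\|\le\|G\|\,\|z_i-x_0\|+c_J\|d\| .
\]
The middle term has norm at most $\Lambda\|\zeta\|$, because $\|\tilde v_i\|\le\kappa^{N-1}\|\zeta\|$. Thus $Z=\zeta^\top S\zeta$ satisfies
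\[
\dot Z\le-(\kappa-2\Lambda\|S\|)\|\zeta\|^2+2\zeta^\top Sb
\le-4\lambda Z+2\sqrt{\|S\|Z}\,\|b\| .
\]
Apply the comparison lemma to $\sqrt Z$, then \eqref{eq:conv} with $\mu=2\lambda$, and then \eqref{eq:errors}. This gives
\begin{equation}\label{eq:inner}
[\tilde v]_t\le c_1\bigl(\ee^{-\lambda t}|\tilde v(0)|_\infty+[\bar\epsilon]_t+[\bar\nu]_t+[d]_t\bigr),
\end{equation}
where $c_1$ depends neither on the network nor on $h$.

\emph{Step 2: the network.}
Set $h_0=\max\{4\lambda,16(c_1+1)\}$ and let $h\ge\tau h_0$. Since $\dot x_0=v_0^1+\delta_0$,
\[
\dot{\bar\epsilon}=-h(\LL\otimes I_n)\bar\epsilon+h\bar\nu+\col_i(\tilde v_i^1-\delta_0).
\]
Apply Lemma~\ref{lem:network} and \eqref{eq:conv} with $\mu=h/(2\tau)$, for which $\mu-\lambda\ge h/(4\tau)$. We get
\[
[\bar\epsilon]_t\le2\ee^{-\lambda t}|\bar\epsilon(0)|_\infty+8\tau[\bar\nu]_t+\frac{8\tau}{h}\bigl([\tilde v]_t+[d]_t\bigr).
\]
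Substitute \eqref{eq:inner}. Since $8\tau c_1/h\le\frac12$ and $[\bar\epsilon]_t$ is finite,
\[
[\bar\epsilon]_t\le E_0\ee^{-\lambda t}+(16\tau+1)[\bar\nu]_t+\frac{16\tau(c_1+1)}{h}\,[d]_t .
\]
This implies \eqref{eq:ISS}. The rest of item~(i) follows from \eqref{eq:errors} and \eqref{eq:inner}.

\emph{Step 3: the model estimate.}
Fix $i$ and $s\le t$. Write $(\hat x,\hat\theta)$ for the minimizer in \eqref{eq:readout} at time $t$. The true pair $(x_0(t),\theta(t))$ is feasible, so $\|J(\hat x,\hat\theta)-v_0(t)\|\le2\|\tilde v_i(t)\|$. Put
\[
a=\ee^{\rho(t-s)}\Bigl(2\|\tilde v_i(t)\|+c_J\int_s^t\|d(r)\|\,dr\Bigr).
\]
Because $J_1=Y(x)\theta$ is a block of $J$, we have $\|Y\|\le c_J$ on $X^+$, and $x\mapsto Y(x)\hat\theta$ is $c_J$-Lipschitz there. If $a\ge1$, the left side of \eqref{eq:model} is therefore at most $c_J\diam(\Theta)\,a$.

Suppose $a<1$. Solve $\dot y=Y(y)\hat\theta$ backward from $y(t)=\hat x$. While $y$ stays in $X^+$, the function $J(y,\hat\theta)$ solves $\dot v=\mathcal F(v)$. Comparing with \eqref{eq:jet} by Gronwall's inequality gives
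\[
\|J(y(r),\hat\theta)-v_0(r)\|\le a
\]
for those $r\in[s,t]$. The first block gives $\|y(r)-x_0(r)\|\le a<1$. Hence $y$ never reaches distance $1$ from $X$, and the bound holds on all of $[s,t]$. The second block gives $\|Y(y(s))\hat\theta-Y(x_0(s))\theta(s)\|\le a$. Consequently,
\[
\|Y(x_0(s))(\hat\theta-\theta(t))\|\le c_Ja+a+c_J\|\theta(s)-\theta(t)\|\le(c_J+2)a .
\]
In both cases, item~(i) now yields \eqref{eq:model} after enlarging $c$.

If $g$ is globally Lipschitz, so is $Y$, with some constant $L_Y$. Then
\[
\|\eta_i\|\le\|Y(x_0)\tilde\theta_i\|+L_Y\diam(\Theta)\,\|z_i-x_0\| .
\]
Item~(iii) follows from \eqref{eq:model} with $s=t$, together with \eqref{eq:errors} and \eqref{eq:ISS}.
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:ident}:}
For $s\in[t-T,t]$ we have $\int_s^t\|d\|\le T\ee^{\lambda T}\mathcal B(t)$. Squaring \eqref{eq:model}, integrating over $s$ and using \eqref{eq:PE} proves item~(i).

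For item~(ii), finite dimensionality gives times $s_1,\dots,s_l$ with $\mathcal N=\bigcap_j\ker Y(x_0(s_j))$. Hence there is $C'$ with $\dist(\vartheta,\mathcal N)\le C'\sum_j\|Y(x_0(s_j))\vartheta\|$ for all $\vartheta\in\R^q$. Take $\vartheta=\tilde\theta_i(t)$. For $t\ge\max_js_j$, \eqref{eq:model} bounds each term by $cE_0\ee^{-(\lambda-\rho)t}$. For smaller $t$, use $\|\tilde\theta_i\|\le\diam\Theta$.
\hfill$\square$

\paragraph*{Proof of Theorem~\ref{thm:sharp}:}
If $C^M$ is quasianalytic, \eqref{eq:ISS} gives \eqref{eq:objective}, because $E_0$ is bounded as $(x_0(0),\theta(0))$ ranges over $X\times\Theta$.

Otherwise, $C^M$ contains a nonzero compactly supported function $b$. After an affine change of variable, $\supp b\subset[1,3/2]$ and $\min\supp b=1$. Take $g=\col(\sin,b)$ and the two sources
\[
\dot x_0=-x_0+2\sin x_0+j\,b(x_0),\qquad j\in\{0,1\}.
\]
Both vector fields vanish at $0$ and are negative at $2$, so $X=[0,2]$ is forward invariant. They agree and are positive on $(0,1]$. Started from a common point $a\in(0,1)$, the two trajectories coincide until they reach $1$ at a time $T_a$, and $T_a\to\infty$ as $a\to0$. At time $T_a+s$ they take values $\phi_0(s)$ and $\phi_1(s)$ that do not depend on $a$.

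The quantity $D(s)=\max_{[0,s]}|\phi_1-\phi_0|$ is positive for every $s>0$. Indeed, $D(s)=0$ would force $b=0$ on $[1,\phi_0(s)]$, where $\phi_0(s)>1$. This contradicts $\min\supp b=1$.

Consider a finite-gain estimator with Lipschitz constant $\ell$. Choose $s_0>0$ with $\ell(\ee^{\ell s_0}-1)\le\frac12$. Its states in the two experiments agree at time $T_a$. By Gronwall's inequality, its two outputs differ by at most $D(s_0)/2$ on $[T_a,T_a+s_0]$. At some time in this interval the two sources differ by $D(s_0)$. At that time, one of the two errors is at least $D(s_0)/4$. This bound is independent of $a$, while $T_a\to\infty$. The second assertion follows, and it excludes \eqref{eq:objective} on every network and for every $\lambda$.
\hfill$\square$

\paragraph*{Proof of Proposition~\ref{prop:drift}:}
Put $a=\delta^*/2$. Any continuous, piecewise smooth $x_0$ with $x_0(0)=0$ and $|x_0|,|\dot x_0|\le a$ is produced by the admissible disturbance $\delta_0=\dot x_0+x_0$. With $k=\hat A+h$, system \eqref{eq:old} reads
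\[
\dot x_1=-hx_1+kx_0,\qquad \dot k=\gamma(x_0^2-x_1x_0).
\]
It is affine in $(x_1,k)$ with bounded coefficients, so its solutions are global. Fix a level $H>0$ and a time $t_0$ with $x_0(t_0)=0$. We extend $x_0$ so that $|x_1|$ exceeds $H$.

For $\omega\ge1$, apply $x_0(t)=(a/\omega)\sin\omega(t-t_0)$. Suppose $|k|\le\omega/5$ for all $t\ge t_0$. Then $|kx_0|\le a/5$, so $x_1$ is bounded and $\limsup|\dot x_1|\le2a/5$. Integration by parts shows that the upper time average of $x_1x_0$ is at most $2a^2/(5\omega^2)$. The time average of $x_0^2$ is $a^2/(2\omega^2)$, which is larger. Thus $k\to\infty$, a contradiction. Hence $|k(t_1)|>\omega/5$ at some $t_1\ge t_0$.

From $t_1$, move $x_0$ linearly to $a$ in two time units and hold it there for one more. Suppose $|x_1|\le H$ on $[t_1,t_1+3]$. Then $k$ changes by at most $3\gamma a(a+H)$ on this interval. Integrating the equation for $x_1$ over the last time unit gives
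\[
2H\ge a\bigl(\omega/5-3\gamma a(a+H)\bigr)-hH .
\]
This is false if $\omega$ was chosen large enough in terms of $a,h,\gamma,H$. So $|x_1|$ exceeds $H$ on the interval. Return $x_0$ linearly to $0$ in one time unit, and repeat the construction for $H=1,2,\dots$. Each stage lasts at least four time units, so this defines an admissible disturbance on $[0,\infty)$ with $\limsup|x_1-x_0|=\infty$.
\hfill$\square$

\end{document}
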